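# Shared Thoughts Can Be Spoken: A Coding Theorem for Multiagent Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

Thought communication replaces the messages between agents by latent thoughts, which a central encoder extracts from all of their states. We ask how much this can save over conversation, in which each agent sees only its own state. Suppose that some latent model solves a task with a shared thought of $B$ bits. We prove that the agents can solve it by exchanging $B+O(\log B)$ bits, and that no conversation does substantially better than the best latent model. The result holds for any number of agents, any joint law with bounded density, and any tame family of tasks. This includes semialgebraic tasks and tasks defined by a neural architecture, uniformly over weights and tolerances. In the terms of communication complexity, finding an answer costs as much as verifying one, with leading constant exactly one. The theorem extends to nonparametric smooth tasks and identifies shared thoughts as the features that can be spoken without waste. What a central encoder does save is rounds: for every fixed number of rounds, conversation can be arbitrarily many times longer than the shared thought.

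## 1 Introduction

Zheng et al. (2025) model the states of collaborating agents as functions of shared and private latent thoughts. They study when these thoughts are identifiable, and they extract them with an autoencoder that reads every agent's state. Their motivation is that language is a bottleneck which such a channel avoids. Identifiability does not measure this bottleneck, and the empirical evidence is mixed (Tao et al., 2026).

There is a good reason to expect one. A shared thought is a function of the *joint* state, so no single agent need know it. For example, two agents may each hold a complicated curve, with the shared thought being the point where the curves cross. Either agent can check a proposed point, but neither can name it. In discrete problems, finding such a certificate can take exponentially more communication than stating it. This leads to our question:

> *If a small shared thought suffices for a task, how much must the agents say?*

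**Contributions:** We answer this question, up to a logarithmic term, for tame tasks and states with bounded density.

*Theoretically*, we prove that the shortest conversation and the smallest shared thought have the same size to leading order (Thm. 1). We assume no independence, sparsity, convexity or genericity, and the latent model may be arbitrarily irregular. We then characterize the features that are shared thoughts (Thm. 2), and show that limiting the rounds restores an unbounded gap (Thm. 3).

*Constructively*, we give one protocol for all these tasks. The agents correct a public estimate of the shared thought, one bit per direction per round. An agent stops speaking about a direction once its private thought can absorb the remaining error.

## 2 Problem Formulation

There are $k\ge2$ agents. Agent $i$ has state $H^{(i)}\in[0,1]^{n_i}$, and the joint state $H$ lies in $\Omega=[0,1]^n$, where $n=\sum_i n_i$. Logarithms are in base two. For a set, $|\cdot|$ is Lebesgue measure. A *box* is a product $E_1\times\dots\times E_k$ of arbitrary Borel sets, one per agent.

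**Tasks.** A task assigns to each answer the set of states for which it is *acceptable*. Several answers may be acceptable for one state.

Fix an o-minimal expansion of the real field, and call its definable sets and maps *tame* (van den Dries, 1998). One may take everything defined by a first-order formula in $+,\times,<,\exp$ (Wilkie, 1996). A *tame family* consists of the fibres of one tame set. Fix such a family
$$V(a,\lambda)\subseteq\Omega,\qquad a\in\mathbb R^m,\quad\lambda\in\mathbb R^{m'}.$$
A *task with $J$ pieces* from this family is a list $\lambda_1,\dots,\lambda_J$. The answer $(j,a)$ is acceptable on $V(a,\lambda_j)$. The main case is $J=1$.

**Example 1.** Let $U_w(x,a)$ be a network with ReLU, softmax and normalization layers that scores the plan $a\in[0,1]^m$ in state $x$. The sets
$$V(a,(w,\varepsilon))=\{x: U_w(x,a)\ge \sup\nolimits_{a'}U_w(x,a')-\varepsilon\}$$
form one tame family, which contains all weights $w$ and all tolerances $\varepsilon$. The same holds for approximating the network's output or finding an approximate equilibrium.

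**Data-generating process.** Group the thoughts that influence several agents into $Z$. The model of Zheng et al. (2025) then takes the form
$$H^{(i)}=f_i(Z,Z_i),\qquad i=1,\dots,k, \tag{1}$$
where $Z_i$ is private to agent $i$. To measure $Z$ in bits, we let it take finitely many values. It *suffices* for the task if it determines an acceptable answer whatever the private thoughts are. Only the ranges of the maps $f_i(z,\cdot)$ matter for this, and their product is a box.

A *thought model* is therefore a finite collection of boxes, each with an answer that is acceptable throughout the box. The boxes may overlap. Its *size* is the logarithm of their number, and its *error* is the probability that $H$ lies in none of them. Let $\mathrm{Thought}(\gamma)$ be the least size with error at most $\gamma$.

**Conversation.** In each round, every agent broadcasts a bit string that is a Borel function of its own state and the earlier rounds. The earlier rounds determine the lengths of these strings and when to stop. The transcript determines the answer. The *length* is the maximum total number of bits, and the *error* is the probability of not giving an acceptable answer. Let $\mathrm{Talk}(\gamma)$ be the least length with error at most $\gamma$. Randomness cannot help, since one can fix the best seed.

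When the task has a tolerance $\varepsilon$, we show it as a subscript and put $L=\log(1/\varepsilon)$.

**Example 2.** Three agents hold uniform pairs $(y_i,t_i)$ and must approximate
$$y_1y_2+y_2y_3+y_3y_1+t_1+t_2+t_3.$$
It suffices to share approximations $\bar y_i$ of accuracy about $\sqrt\varepsilon$, together with each $t_i+(y_i-\bar y_i)\sum_{j\ne i}\bar y_j$ to accuracy about $\varepsilon$.

Conversely, take a box with one acceptable answer. Second differences show that the diameters $d_i$ of the $y_i$ satisfy $d_id_j\le4\varepsilon$ for $i\ne j$. Each $t_i$-fibre has measure at most $2\varepsilon$, so the box has volume $O(\varepsilon^{9/2})$. Hence $\mathrm{Thought}_\varepsilon(\gamma)=\frac92L+O(1)$ for $\gamma<1$. An optimal model can thus share the leading digits of a variable and keep the rest private.

## 3 Communication Theory

We first compare conversation with shared thoughts (§3.1), then identify the shared features (§3.2), and finally study rounds (§3.3). The proofs are in Appx. A.

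### 3.1 The Cost of *Shared* Thoughts

**Theorem 1 (Speaking the shared thought).** *For every tame family there is a constant $C$ with the following property. Take any task with $J$ pieces from the family, any law of $H$ with density at most $M$, any $\gamma\ge0$ and any $0<\tau\le1/2$.*

*(i) Let $\max\{1,\mathrm{Thought}(\gamma)\}\le B<\infty$, and put*
$$\Delta=13n\log(BJM/\tau)+C.$$
*For every integer $1\le b\le B$, there is a conversation with error at most $\gamma+\tau$ and*
$$\text{length}\le B+3nb+\Delta,\qquad \text{rounds}\le 3+\frac{B+\Delta}{b}.$$
*It either abstains after the first round or gives an acceptable answer.*

*(ii) Conversely, $\mathrm{Thought}(\gamma+\tau)\le \mathrm{Talk}(\gamma)+C\log(M/\tau)$.*

**Interpretation and discussion.** Take $b=1$ and fix $J,M,\tau$. A shared thought of $B$ bits then yields a conversation of $B+O(\log B)$ bits. The dimension, the number of agents and the architecture affect only the lower-order term. The constant $C$ does not depend on the weights, the tolerance, the law of the states or the latent model. To leading order, a central encoder that broadcasts the shared thought saves no bits.

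The parameter $J$ lets us pass to tasks with no finite description.

**Corollary 1 (Nonparametric tasks).** *Let $G$ be a $C^\infty$ vector-valued function near $\Omega\times[0,1]^m$. Call $a\in[0,1]^m$ acceptable for $x$ at tolerance $\varepsilon$ if every coordinate of $G(x,a)$ is at most $\varepsilon$. If $H$ has bounded density, then for fixed $\gamma\ge0$ and $\tau>0$,*
$$\mathrm{Talk}_{2\varepsilon}(\gamma+\tau)\le\mathrm{Thought}_\varepsilon(\gamma)+o(L)\qquad(\varepsilon\to0).$$

**Assumption.** Some restriction on the task is necessary. Suppose two agents hold independent uniform subsets of $\{1,\dots,p\}$ of size $\sqrt p$, each encoded in a real number, and must name a common element. If $\gamma$ is the probability that the sets are disjoint, then $\mathrm{Thought}(\gamma)\le\log p$. A conversation with error $\gamma+\tau$, followed by two checking bits, decides disjointness with error $\tau$. For a small constant $\tau$, this needs $\Omega(\sqrt p)$ bits (Babai et al., 1986).

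The density assumption permits strong dependence between agents, because only $\log M$ enters the bound. Adding independent uniform noise of width $\sigma$ to each coordinate of any law gives $M\le\sigma^{-n}$.

### 3.2 Separating Shared from *Private* Thoughts

Let $S$ be a $C^\infty$ submersion from a neighbourhood of $\Omega$ to $\mathbb R^d$. Call $S$ a *shared thought* if model (1) holds locally with $Z=S$. That is, every interior point has smooth local coordinates $(S,Z_1,\dots,Z_k)$ in which $x_i$ depends only on $(S,Z_i)$.

**Theorem 2 (Identifying the shared thoughts).** *Let $H$ have a bounded positive density, and consider the task of reporting $S(H)$ within $\varepsilon$ in every coordinate.*

*(i) If $S$ is a shared thought, then $\mathrm{Talk}_\varepsilon(\gamma)=(d+o(1))L$ for every $0<\gamma<1$. The transcript $\Pi$ of a shortest conversation satisfies $I(\Pi;H\mid S(H))\le(\gamma d+o(1))L$.*

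*(ii) Otherwise, $\mathrm{Talk}_\varepsilon(\gamma)\ge(d+1)L-O(1)$ for all sufficiently small $\gamma$.*

**Interpretation and discussion.** Writing down $S$ already takes $dL$ bits. So the features that fit the latent model are exactly those that can be spoken at their own description length. Any other feature costs at least one whole extra coordinate. When the error is small, a shortest conversation also reveals only a small fraction of the digits of the private thoughts.

### 3.3 The Structure of Conversations

Thm. 1 uses many rounds, whereas a central encoder broadcasts once. This difference cannot be removed.

**Theorem 3 (The price of few rounds).** *For all positive integers $R$ and $A$, there is a polynomial in the uniformly distributed states of two agents for which approximation within $\varepsilon$ has the following properties.*

*(i) $\mathrm{Thought}_\varepsilon(0)\le(R+1)L+O(1)$.*

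*(ii) For small $\varepsilon$, every conversation with $R$ rounds and error at most $1/2$ has length greater than $AL$.*

**Interpretation and discussion.** For a fixed task, taking $b$ near $B/R$ in Thm. 1 gives $O(R)$ rounds and relative overhead $O(n/R)+o(1)$. For a fixed number of rounds, Thm. 3 shows that the overhead is unbounded across tasks. An advantage of latent communication over a short debate is therefore compatible with Thm. 1.

### 3.4 Discussion on Theoretical Contribution

A cover by boxes is a nondeterministic protocol, or a *verification mechanism* in the sense of Hurwicz (1960) and Mount and Reiter (1974). Such covers are a standard source of lower bounds. Thm. 1 shows that the bound is attained for every tame search problem with bounded input density. To our knowledge, no such general converse was known.

The corresponding statements fail in neighbouring models. For total Boolean functions in the worst case, the gap is at most quadratic (Aho et al., 1983) and can be polynomial even for partitions (Göös et al., 2015). For discrete search problems it is exponential, as shown above.

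The statement also fails for exact real-valued messages. Two numbers certify a root of $\sum_{j<p}(x_j+y_j)z^j$, but computing it takes $\Omega(p)$ smooth messages (Luo and Tsitsiklis, 1991).

## 4 The Protocol: Multiagent Communication via Public Corrections

### 4.1 Uncovering the Latent Thoughts

The given thought model may have no usable geometry, so we only use the fact that many of its boxes are large. Tameness converts this fact into a new generating function
$$\Phi(t,u)=(\Phi_1(t,u_1),\dots,\Phi_k(t,u_k)).$$
Here $t$ is shared and $u_i$ is private. The value of $t$ determines an acceptable answer. On most small neighbourhoods, $\partial_t\Phi$ is nearly the identity, and the singular values $\sigma_l$ of $\partial_u\Phi$ have product at least about $2^{-B}$. One short round locates such a neighbourhood.

### 4.2 Leveraging the Structure of Thoughts

The agents now solve $\Phi(t,u)=H$. Each agent expands its own residual in the singular directions. While the residual in direction $l$ is large compared with $\sigma_l$, the agent announces $b$ bits of it, and everyone corrects $t$. Afterwards the agent corrects $u_i$ silently.

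Direction $l$ thus costs about $\log(1/\sigma_l)$ bits, and these costs sum to about $B$. Shrinking the range of a quantizer along a convergent iteration goes back to Tsitsiklis and Luo (1987). The new steps are the construction of $\Phi$ from an arbitrary cover and the separate stopping time for each direction.

## 5 Related Works

**Latent thoughts.** Zheng et al. (2025, 2026) study the recovery of shared and private variables under Jacobian sparsity. We use their generative picture but none of their identifiability results. Tao et al. (2026) compare latent and textual channels experimentally.

**Communication with real inputs.** Abelson (1980) and Chen (1992) bound the number of real messages from below by ranks of mixed Hessians. Blanc et al. (2026) prove lower bounds for polynomial messages. Nisan and Segal (2006) use verification to prove lower bounds for allocation problems, in both real numbers and bits. Tsitsiklis and Luo (1987) study the bit complexity of convex optimization.

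**Tame geometry.** Large homogeneous boxes in semialgebraic relations were found by Alon et al. (2005). We use the definable hypergraph version of Chernikov and Starchenko (2018).

## 6 Conclusion

For tame tasks, the size of the smallest shared thought is the length of the shortest conversation, up to a logarithmic term and an arbitrarily small change in error. Central extraction of thoughts can save rounds, but it does not save bits to leading order.

There are three *limitations*. The bound is informative only when $B$ exceeds the overhead $\Delta$, so it is a high-precision law and gives no numerical prediction for current language models. We count arbitrary bit strings and do not bound local computation. Finally, we do not cover states confined exactly to a lower-dimensional manifold. Whether that case allows a large gap remains open.

## Appendix A: Proofs

### A.1 Tools from Tame Geometry

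We use three known facts. Constants depend only on the tame family involved.

**(F1)** (van den Dries, 1998.) Tameness is preserved by first-order definitions. From a tame family of nonempty sets, one can choose elements tamely in the parameters. A tame function is $C^2$ outside a closed tame null set. In a tame family, subsets of the line have boundedly many components, and functions of one variable have boundedly many intervals of continuity and monotonicity.

**(F2)** Let $A$ range over a tame family in $\mathbb R^d$, and let $0<\delta\le1$. The points of $[0,1]^d$ whose $\delta$-ball meets both $A$ and its complement have measure at most $C\delta$. This is the covering bound for tame sets (Yomdin and Comte, 2004), applied to $\partial A\cap[-1,2]^d$, which has dimension less than $d$.

**(F3)** (Chernikov and Starchenko, 2018, Cor. 4.6.) For a tame family of sets $W\subseteq\prod_i\mathbb R^{n_i}$, there are $\kappa\in(0,1)$ and tame families $\mathcal A_i$ with the following property. If $W$ occupies at least half of a box $\prod_iE_i\subseteq\Omega$ of positive volume, then there are $A_i\in\mathcal A_i$ such that
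$$\prod_iA_i\subseteq W,\qquad |A_i\cap E_i|\ge\kappa|E_i|.$$

The cited result is stated for distal structures and generically stable measures. O-minimal structures are distal. Normalized Lebesgue measure on any Borel set $E_i$ is generically stable, by the Vapnik–Chervonenkis theorem and Fact 2.12 of that paper. We apply (F3) to the sets $V(a,\lambda)$ and their complements.

Say that $A\subseteq\mathbb R^d$ *holds* the widths $\ell\in(0,1]^d$ if
$$\exists c_1\,\forall u_1\in[0,1]\ \cdots\ \exists c_d\,\forall u_d\in[0,1]:\quad(c_1+\ell_1u_1,\dots,c_d+\ell_du_d)\in A.$$
Unlike a lower bound on volume, this is a first-order condition. For tame $A$, (F1) then gives a map
$$\varphi:[0,1]^d\to A,\qquad \varphi_h(u)=c_h(u_1,\dots,u_{h-1})+\ell_hu_h, \tag{2}$$
which is tame jointly in $u$ and the parameters. Its Jacobian determinant is $\prod_h\ell_h$ wherever it is differentiable.

**Lemma 1.** *In a tame family of subsets of $[0,1]^d$, every $A$ of positive measure holds widths with $\prod_h\ell_h\ge |A|/\big(C\log^d(2/|A|)\big)$.*

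*Proof.* We induct on $d$, the case $d=0$ being trivial. Let $\psi(y)$ be the length of the longest interval in the fibre of $A$ over $y\in[0,1]^{d-1}$. By (F1), $\int\psi\ge2h_0$, where $h_0=|A|/C$.

Put $m_*=\sup_{h>0}h\,|\{\psi>h\}|$. Then
$$2h_0\le\int_0^1|\{\psi>h\}|\,dh\le h_0+m_*\ln(1/h_0).$$
So for some $h\in(0,1)$, the set $A'=\{\psi>h\}$ satisfies $h|A'|\ge|A|/(C\log(2/|A|))$. In particular, $\log(2/|A'|)\le C\log(2/|A|)$. The sets $A'$ form a tame family. Apply the induction hypothesis to $A'$ and take $\ell_d=h$. ∎

### A.2 Proof of Theorem 1

We begin with (i). Let $N=\lceil KBJM/\tau\rceil$, where $K$ is a large constant depending only on the family. Put
$$\eta=2^{-b}N^{-2},\qquad\delta=2^{-b}N^{-4},\qquad s=2^{-b}N^{-5},\qquad v=2^{-B}s^nN^{-n-2}.$$
For large $K$, the number $N$ exceeds every constant below. Since $b\le B$, we also have
$$\log(1/v)=B+nb+(6n+2)\log N\le N. \tag{3}$$
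Partition $\Omega$ into grid cubes of side $s$.

**Step 1: most covered states are near a large tame box.** Let $Q_i(t)=t_i+[-s,s]^{n_i}$. Define $\mathcal G_j$ as the set of $t\in\mathbb R^n$ for which there exist $a$ and $A_i\in\mathcal A_i$ such that

- $\prod_iA_i\subseteq V(a,\lambda_j)$, and
- the sets $A_i\cap Q_i(t)$ hold widths whose product over all $n$ coordinates is at least $v$.

These sets belong to one tame family, with parameters $(\lambda_j,s,v)$.

Fix a thought model with at most $2^B$ boxes and error at most $\gamma$. Suppose one of its boxes, with answer $(j,a)$, meets a grid cube in volume at least $w=2^{-B}s^n/N$. Apply (F3) to the intersection. Then apply Lemma 1 to the part of each $A_i$ in the corresponding factor of the cube. We obtain widths with product at least
$$\frac{\kappa^kw}{C\log^n(2/(\kappa w))}\ge wN^{-n-1}=v.$$
For every $t$ in this grid cube, $\prod_iQ_i(t)$ contains the cube. Hence the whole cube lies in $\mathcal G_j$.

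In any other grid cube, the model covers volume at most $2^Bw=s^n/N$. Therefore
$$\Pr\Big[H\notin\bigcup_j\mathcal G_j\Big]\le\gamma+M/N. \tag{4}$$

**Step 2: a generating function.** Fix $j$. By (F1) and (2), we can choose $a(t)$ and $\Phi(t,u)=(\Phi_i(t,u_i))_i$, tamely in all variables and parameters, so that for $t\in\mathcal G_j$ and $u\in[0,1]^n$,
$$\Phi(t,u)\in V(a(t),\lambda_j),\qquad\|\Phi(t,u)-t\|_\infty\le s,\qquad\det\partial_u\Phi\ge v. \tag{5}$$
The last inequality holds wherever the derivative exists. Set $\Phi_i(t,u_i)=t_i$ if $t\notin\mathcal G_j$ or $u_i\notin[0,1]^{n_i}$.

Let $D_i=\partial_{u_i}\Phi_i$, taken to be zero where it does not exist. Choose singular values $\sigma_l(t,u_i)$ and orthonormal left singular vectors $e_l(t,u_i)$ of $D_i$ tamely. The index $l$ runs over $1,\dots,n$, and $n_i$ of the indices *belong* to agent $i$. We regard each $e_l$ as a vector of $\mathbb R^n$ supported on that agent's coordinates. When $D_i$ is invertible, $\|D_i^{-1}e_l\|=1/\sigma_l$.

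**Step 3: most points are stable.** Call $(t,u)\in[0,1]^{2n}$ *stable* if all of the following hold on its closed $\delta$-ball:

1. $u$ stays in $[0,1]^n$, and membership of $t$ in $\mathcal G_j$ is constant.
2. $\Phi$ and all $e_l$ are $C^2$.
3. The derivative of $\Phi(t,u)-t$ has operator norm at most $\eta$.
4. Each $e_l$ varies by at most $\eta$.
5. The truth value of $\sigma_l\ge2^{-h}$ is constant for each $l$ and each integer $0\le h\le N$.

By (F1) and (F2), conditions 1 and 2 fail on measure at most $C\delta$.

Along any line parallel to an axis, each coordinate of $\Phi-t$ is bounded by $s$ and has boundedly many monotone pieces. Each of its partial derivatives therefore has $L^1$ norm at most $Cs$. By Markov's inequality and (F2), condition 3 fails on measure at most $C(s/\eta+\delta)$.

For condition 4, apply (F2) to the $O(1/\eta)$ sets on which a coordinate of $e_l$ exceeds a given multiple of $\eta/\sqrt n$. For condition 5, apply it to $O(N)$ sets. In total, the unstable points have measure at most
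$$C(s/\eta+\delta/\eta+N\delta)\le CN^{-2}\le1/N.$$

By Fubini's theorem, there is $u^0$, depending on $j$, such that $(t,u^0)$ is stable for all $t\in\Omega$ outside a set of measure $1/N$. Call $t$ *good* if, for some $j$, it lies in $\mathcal G_j$ and $(t,u^0)$ is stable. By (4), $H$ is good except with probability at most
$$\gamma+M(J+1)/N\le\gamma+\tau.$$

**Step 4: the conversation.** Let the state be $x$. In the first round, the agents announce its grid cube, using at most $n\log(1/s)+n$ bits. If the cube has no good point, they abstain. Otherwise they take a good point $t^0$ of the cube, fixed in advance together with its $j$ and $u^0$. We show that they then succeed for every $x$ in the cube.

Let $\mathcal B$ be the closed $\delta$-ball around $(t^0,u^0)$. Write $\bar e_l$ and $\bar\sigma_l$ for the values at its centre, which are public. Condition 3, (5) and (3) give
$$\bar\sigma_l\le\eta,\qquad\prod_l\bar\sigma_l\ge v\ge2^{-N}. \tag{6}$$
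So $2^{-N}\le\bar\sigma_l<1$, and condition 5 gives $\sigma_l\ge\bar\sigma_l/2$ throughout $\mathcal B$. Define
$$T_l=\Big\lceil\frac{\log(1/\bar\sigma_l)}b\Big\rceil\le N,\qquad\theta=2^{-b}\Big(1+\frac1N\Big)\le\frac34,\qquad\rho_q=2s\sqrt n\,\theta^q.$$

Before step $q=0,1,2,\dots$, everyone knows $t^q$, and agent $i$ knows $u_i^q$. Agent $i$ therefore knows those residuals
$$r_l=\langle x-\Phi(t^q,u^q),\bar e_l\rangle$$
that belong to it. We maintain the invariant
$$|r_l|\le\rho_q\quad\text{for all }l. \tag{7}$$
It holds for $q=0$ by (5) and $\|x-t^0\|_\infty\le s$.

Call $l$ *spoken* at step $q$ if $q<T_l$, and *silent* otherwise. A step consists of two moves, both using the residuals from the start of the step.

*Private move.* Agent $i$ obtains $u_i^{q+1}$ by starting from $u_i^q$ and following, for unit time,
$$\dot u_i=\sum_{l\text{ silent, belonging to }i}r_l\,D_i(t^q,u_i)^{-1}e_l(t^q,u_i).$$

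*Public move.* For each spoken $l$, its owner divides $[-\rho_q,\rho_q]$ into $2^b$ equal intervals and announces the one containing $r_l$. Let $\tilde r_l$ be its midpoint. Everyone sets
$$t^{q+1}=t^q+\sum_{l\text{ spoken}}\tilde r_l\bar e_l.$$

**Step 5: correctness.** As long as (7) holds and the path stays in $\mathcal B$, the public moves have total length at most $n\sum_q\rho_q\le4n\rho_0$. Moreover,
$$\rho_{T_l}\le(1+1/N)^N\bar\sigma_l\rho_0\le3\bar\sigma_l\rho_0.$$
The private moves therefore have total length at most
$$\sum_l\sum_{q\ge T_l}2\rho_q/\bar\sigma_l\le24n\rho_0.$$
Since $28n\rho_0<Ns=\delta$, the path cannot reach the boundary of $\mathcal B$. In particular, the differential equations have unique solutions for the full unit time.

By condition 4, the private move changes $\Phi$ by $\sum_{l\text{ silent}}r_l\bar e_l$, up to an error of norm at most $n\eta\rho_q$. By condition 3, the public move changes it by $\sum_{l\text{ spoken}}\tilde r_l\bar e_l$, with the same error bound. Every new residual is thus at most
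$$(2^{-b}+2n\eta)\rho_q\le\theta\rho_q=\rho_{q+1}$$
in absolute value. This proves (7) for all $q$.

After $\max_lT_l$ steps nobody speaks, and $t^q$ has a final value $t^*$. The agents stop and answer $(j,a(t^*))$. For the analysis only, continue the private moves forever. They have finite total length, so $u^q$ converges to some $u^*$ with $(t^*,u^*)\in\mathcal B$. By (7), $x=\Phi(t^*,u^*)$. By condition 1 and (5), the answer is acceptable.

**Step 6: length and rounds.** By (6) and (3), the length is at most
$$n\log(1/s)+n+\sum_lbT_l\le n\log(1/s)+n+\log(1/v)+nb\le B+3nb+13n\log N.$$
Choose $C$ so that $13n\log N\le\Delta$. Since every $\bar\sigma_l$ is at most $2^{-b}$, (6) also gives
$$\log(1/\bar\sigma_l)\le\log(1/v)-(n-1)b\le B+b+\Delta.$$
The number of rounds is therefore $1+\max_lT_l\le3+(B+\Delta)/b$. This proves (i).

**Proof of (ii).** The transcripts of a conversation of length $T$ partition $\Omega$ into at most $2^T$ boxes. Discard null boxes and those on which the agents abstain. Call a sub-box *homogeneous* if its transcript's answer is acceptable everywhere on it or nowhere on it.

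Apply (F3) to the acceptable set or its complement, whichever occupies at least half of a given box. This gives a homogeneous sub-box with at least a $\kappa^k$ fraction of the volume. The remainder is a disjoint union of at most $k$ boxes, on which we repeat the procedure.

After $h$ repetitions there are at most $2^T(k+1)^h$ boxes, and the inhomogeneous ones have total volume at most $(1-\kappa^k)^h$. Some $h\le C\log(M/\tau)$ makes this at most $\tau/M$. The boxes on which the answer is everywhere acceptable form a thought model with error at most $\gamma+\tau$. ∎

### A.3 Proof of Corollary 1

We may assume $\tau\le1/2$ and that $\mathrm{Thought}_\varepsilon(\gamma)$ is finite. With $nL+O(1)$ bits, the agents can publish $H$ to accuracy $c\varepsilon$. They can then give any answer that is $\varepsilon$-acceptable somewhere in the published cube. For small $c$, it is $2\varepsilon$-acceptable for $H$. So it remains to treat the case $\mathrm{Thought}_\varepsilon(\gamma)=O(L)$.

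Fix an integer $r$. Divide $[0,1]^{n+m}$ into $J=O(\varepsilon^{-(n+m)/r})$ cubes $X\times Y$, on each of which $G$ is within $\varepsilon/2$ of a Taylor polynomial $P$ of degree less than $r$. The sets
$$\{x\in X: a\in Y,\ P(x,a)\le3\varepsilon/2\}$$
lie in one semialgebraic family and define a task with $J$ pieces. Its acceptable answers are $2\varepsilon$-acceptable for $G$.

Cutting the boxes of an $\varepsilon$-thought model along the cubes $X$ gives a thought model for this task, with size larger by at most $\log J$. Thm. 1 with $b=1$ yields
$$\mathrm{Talk}_{2\varepsilon}(\gamma+\tau)\le\mathrm{Thought}_\varepsilon(\gamma)+\frac{(13n+1)(n+m)}{r}L+O_r(\log L).$$
Since $r$ is arbitrary, the claim follows. ∎

### A.4 Proof of Theorem 2

Let $r_i(x)$ be the rank of $\partial_{x_i}S$. Since $\bigoplus_i\ker\partial_{x_i}S\subseteq\ker dS$, we have $\sum_ir_i\ge d$, with equality exactly when the two spaces coincide.

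Suppose equality holds throughout the interior. Ranks are lower semicontinuous, so each $r_i$ is locally constant. At a given point, choose linear maps $Z_i(x_i)$ that restrict to isomorphisms on $\ker\partial_{x_i}S$. Then $(S,Z_1,\dots,Z_k)$ are local coordinates. A tangent vector annihilated by $dS$ and $dZ_i$ has zero $i$-th block, so $x_i$ depends only on $(S,Z_i)$. Thus $S$ is a shared thought.

**(i)** Cover a compact set of probability at least $1-\gamma/2$ by finitely many closed coordinate cubes on which $x_i=f_i(S,Z_i)$. In each, let $z$ run over a grid of mesh $c\varepsilon$, and put
$$E_i(z)=\{f_i(z',Z_i):\|z'-z\|_\infty\le c\varepsilon\},$$
where $z'$ and $Z_i$ range over the coordinate cube. Every point of $\prod_iE_i(z)$ is within $O(c\varepsilon)$ of a point where $S=z$. For small $c$, the answer $z$ is therefore correct within $\varepsilon/2$ on this box.

This gives $\mathrm{Thought}_{\varepsilon/2}(\gamma/2)\le dL+O(1)$. Apply Corollary 1 with $G=(S-a,\,a-S)$, where $a$ ranges over a cube containing $S(\Omega)$. We obtain $\mathrm{Talk}_\varepsilon(\gamma)\le(d+o(1))L$.

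Because $S(H)$ has bounded density, each answer is correct with probability $O(\varepsilon^d)$. This gives the matching lower bound. Conditioning on success also gives
$$h(S(H)\mid\Pi)\le-(1-\gamma)dL+O(1),$$
where $h$ is differential entropy. So $I(\Pi;S(H))\ge(1-\gamma)dL-O(1)$. Subtracting this from $I(\Pi;H)\le(d+o(1))L$ proves the information bound.

**(ii)** By the argument above, $\sum_ir_i\ge d+1$ at some interior point. Fix these values $r_i$. On a small cube $Q$ around the point, the set of $x_i$ with $\|S(x_i,x_{-i})-a\|_\infty\le\varepsilon$ has measure $O(\varepsilon^{r_i})$, uniformly in $x_{-i}$ and $a$.

Suppose one answer is correct on at least a quarter of a box $\prod_iE_i\subseteq Q$ of positive volume. By Fubini's theorem, $|E_i|=O(\varepsilon^{r_i})$ for each $i$, so the box has volume $O(\varepsilon^{d+1})$.

For small $\gamma$, the conversation is correct on at least half of $Q$. The transcript boxes of this kind must then cover at least a quarter of $Q$. Hence there are $\Omega(\varepsilon^{-d-1})$ transcripts. ∎

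### A.5 Proof of Theorem 3

We use a continuous version of pointer chasing (Nisan and Wigderson, 1993). Set $\beta_R=1/4$ and, for $l=R,\dots,1$,
$$q_{l+1}=\lceil2A/\beta_l\rceil,\qquad\beta_{l-1}=\beta_l/(2q_{l+1}).$$
Set $q_1=1$, and let
$$g_l(y)=\frac1{q_l}\sum_{j<q_l}c_{l,j}y^j$$
with independent uniform coefficients in $[0,1]$. Agent 1 holds the coefficients for odd $l$, and agent 2 those for even $l$. Put $y_1=c_{1,0}$ and $y_{l+1}=g_{l+1}(y_l)\in[0,1]$. The task is to approximate $y_{R+1}$.

The agents can announce $y_1,\dots,y_{R+1}$ in turn, each with $L+O(1)$ bits. The transcripts form a thought model without error, which proves (i).

For (ii), suppose a conversation has $R$ rounds and length $T\le AL$. Let $\mathcal F_l$ consist of its first $l$ rounds together with $y_1,\dots,y_l$. Put $D_l=-h(y_{l+1}\mid\mathcal F_l)$, so that $D_0=0$.

Fix $l\ge1$, write $q=q_{l+1}$, and let $c$ be the coefficient vector of $g_{l+1}$. Let $\mathcal H$ consist of $\mathcal F_{l-1}$ and the round-$l$ message of the owner of $c$.

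Each item in $\mathcal H$ is a function of one agent's state and earlier items. The two states are therefore independent given $\mathcal F_{l-1}$, and also given $\mathcal H$. Given $\mathcal F_{l-1}$, both $y_l$ and the remaining round-$l$ message depend only on the other agent's state. Hence
$$h(y_l\mid\mathcal H)=-D_{l-1},\qquad h(y_{l+1}\mid\mathcal H,y_l)=-D_l.$$
Also $h(c\mid\mathcal H)\ge-T$, because $c$ is independent of $y_1,\dots,y_{l-1}$ and the messages take at most $2^T$ values.

Given $\mathcal H$, draw $w_1,\dots,w_q$ from the law of $y_l$, independently of each other and of $c$. Subadditivity of entropy and the Vandermonde determinant give
$$-qD_l\ \ge\ h\big(g_{l+1}(w_1),\dots,g_{l+1}(w_q)\mid\mathcal H,w\big)\ \ge\ -T-q\log q+\sum_{i<j}\mathbb E\log|w_i-w_j|.$$

Apply Gibbs' inequality to $w_i$, against the density on $[0,1]$ proportional to $|\cdot-w_j|^{-1/2}$. Its normalizing integral is at most $4$, so
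$$-D_{l-1}\le\tfrac12\,\mathbb E\log|w_i-w_j|+2.$$
Combining the two bounds gives
$$D_l\le T/q+qD_{l-1}+3q.$$
By induction, $D_l\le\beta_lL+O(1)$, and so $D_R\le L/4+O(1)$.

On the other hand, success with probability at least $1/2$ implies $h(y_{R+1}\mid\mathcal F_R)\le1+\frac12\log(2\varepsilon)$. This means $D_R\ge L/2-2$, a contradiction for small $\varepsilon$. ∎
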